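# A Sharp Lower Bound on Spurious Exogenous Subspaces under the Conditional Correlation Test

Claude

*Autonomous unpublished manuscript*

## Abstract

Trimponias and Dietterich accelerate reinforcement learning by finding a subspace of the state that the agent cannot influence and subtracting the reward it explains. They search for the largest subspace whose conditional correlation coefficient (CCC) is below a threshold $\epsilon$, but their correctness theorem uses threshold zero. This paper determines the error that a positive threshold forces. Consider any MDP, linear or not, with $l$-dimensional actions. Assume that it is observed in steady state with a nonsingular state covariance, and that the unregularized CCC is computed from exact second moments. Let $n$ be the number of dimensions that the zero-threshold test leaves endogenous. For fixed $l$ and $\epsilon\le l$, as $n\to\infty$, we prove that the test accepts a subspace with at least $(\epsilon/l-o(1))n$ additional dimensions. Moreover, $\lfloor l/\epsilon\rfloor+1$ accepted subspaces span all but $o(n)$ dimensions of the state space. An explicit linear-Gaussian MDP shows that the constant $\epsilon/l$ is optimal. For Gaussian data with canonical correlations bounded away from one, we prove analogous bounds for conditional mutual information, with constants that match in the limit of weak correlation.

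## 1 Introduction

A controller for a building can set the heating, but it cannot set the weather. If it knew which combinations of its sensor readings reflect only the weather, it could subtract their contribution to the energy bill and learn from a cleaner signal. Trimponias and Dietterich (2023) propose to discover such *exogenous* combinations from data. They split the state linearly into parts $X$ and $E$ and test whether the next value $X'$ depends on $E$ or on the action, given $X$. Their algorithm GRDS looks for the largest $X$ that passes.

Their correctness result (Theorem 6 of that paper) concerns an oracle that tests whether a conditional mutual information (CMI) is exactly zero. It states that the oracle algorithm returns an exogenous subspace of maximal dimension that contains all the others. The practical algorithm accepts whenever a second-moment proxy, the CCC, is below $\epsilon$. The authors observe that a large threshold can inflate the dimension, and they use $\epsilon=0.05$ by default.

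How much of the guarantee can survive a small fixed threshold? One might expect it to survive in MDPs whose endogenous variables are all strongly coupled to the action. We show that in high dimension no MDP is coupled strongly enough. With steady-state data and a scalar action, the default threshold asymptotically admits at least 5% of the dimensions that the zero-threshold test leaves endogenous. Furthermore, 21 accepted subspaces together span almost the whole state space. These bounds hold for every MDP, with unlimited data.

The constant has a geometric explanation. The eigenvalues of the whitened one-step regression matrix lie in the unit disc. After a negligible perturbation, we show that almost all modes with eigenvalues in a union of small discs of total area $a$ can be split off at a CCC cost of about $la/\pi$. A budget of $\epsilon$ therefore pays for a fraction $\epsilon/l$ of the unit disc, and we spend it where the eigenvalues are densest.

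Section 2 reviews earlier work, and Section 3 reduces the test to a matrix quantity. Section 4 states the lower bound and gives the matching example. Section 5 constructs the accepted subspaces, with two technical proofs deferred to the appendices.

For steady-state data, exact moments and fixed $l$, our contributions are

- an asymptotic lower bound on the excess dimension accepted by the CCC test, valid for every MDP;
- a linear-Gaussian MDP whose least CCC in each dimension is computed exactly and attains this bound; and
- corresponding bounds for CMI with nondegenerate Gaussian transitions, which show that the effect is not caused by the proxy.

## 2 Prior Work

The thresholded discovery problem originates with Dietterich, Trimponias and Chen (2018). Other theory assumes that an exact exogenous or uncontrollable part exists and studies the cost of learning in its presence (Efroni et al., 2021, 2022; Wan et al., 2024; Maran et al., 2026). We know of no published bound on the dimension that the thresholded test must accept.

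In control theory, the closest notion is the distance to uncontrollability (Paige, 1981; Eising, 1984), recently surveyed by Noferini and Poloni (2026). It measures the cost of disconnecting one mode of a given system. We determine the worst-case cost of disconnecting a constant fraction of the modes. We also need real perturbations, which require separate treatment even for one mode (Karow and Kressner, 2009).

Our main debt is to operator theory. Berger and Shaw (1973) bound the trace of the self-commutator of a hyponormal operator by its multiplicity times the area of its spectrum, divided by $\pi$. From that theorem and Voiculescu's (1980) approach to it, we take the idea of paying for small discs one at a time with Krylov subspaces, as well as the trace identity behind Equation (3). Here the matrices are arbitrary, the subspaces must be real, and their dimensions must be counted.

We also use Rota's (1960) renorming, a Sylvester-equation correction of the kind used by Stewart (1973), and the eigenvector regularization of Banks et al. (2020). The matrix in our first example is the truncated oscillator that appears in Polychronakos (2001).

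## 3 Definitions and Structural Properties of the Thresholded Test

We write $\|\cdot\|$ for the Euclidean or operator norm and $\|\cdot\|_F$ for the Frobenius norm. Logarithms are natural.

### 3.1 Accepted Subspaces

**Definition 1 (Steady-State Data).** A centered random triple $(S,A,S')\in\mathbb R^d\times\mathbb R^l\times\mathbb R^d$ is *steady-state data* if it has finite second moments and $\operatorname{Cov}(S)=\operatorname{Cov}(S')=\Sigma\succ0$.

A state, action and next state from a stationary run of an MDP qualify whenever these moments exist and $\Sigma$ is nonsingular.

For a matrix $W$ with orthonormal columns, put $X=W^\top S$, $X'=W^\top S'$ and $Y=(S-WW^\top S,\,A)$. The two statistics of Trimponias and Dietterich are

$$\operatorname{CCC}(W)=\left\|\Sigma_{X'X'}^{-1/2}\left(\Sigma_{X'Y}-\Sigma_{X'X}\Sigma_{XX}^{-1}\Sigma_{XY}\right)\Sigma_{YY}^{-1/2}\right\|_F^2,\qquad \operatorname{CMI}(W)=I(X';Y\mid X).$$

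Subscripts denote covariances, and $\Sigma_{YY}$ is inverted on its range.

**Definition 2 (Accepted Subspace).** The range of $W$ is *accepted* if $\operatorname{CCC}(W)<\epsilon$. Let $d_\epsilon$ be the largest dimension of an accepted subspace, and let $d_0$ be the largest dimension of a subspace with zero CCC.

GRDS returns $d_\epsilon$ dimensions when its inner optimization problems are solved exactly.

### 3.2 The Leak of a Subspace

Set $Z=\Sigma^{-1/2}S$ and $Z'=\Sigma^{-1/2}S'$. Let $U$ be the whitened residual of the regression of $A$ on $Z$; it has at most $l$ components. Least squares gives

$$Z'=MZ+BU+\zeta,\qquad \Gamma:=\operatorname{Cov}(\zeta)=I-MM^\top-BB^\top, \tag{1}$$

where $\zeta$ is uncorrelated with $(Z,U)$. This does not assume linear dynamics. The norm $\|[M\ B]\|$ is the largest canonical correlation between $(S,A)$ and $S'$. Throughout, $\rho\in(0,1]$ denotes an upper bound on it. The choice $\rho=1$ is always valid.

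**Definition 3 (Leak).** If $P$ is the orthogonal projection onto a subspace $\mathcal X$, the *leak* of $\mathcal X$ for the pair $(M,B)$ is

$$\Lambda(\mathcal X)=\|PM(I-P)\|_F^2+\|PB\|_F^2 .$$

**Lemma 1 (Leak Controls Both Tests).** *Let $\mathcal X=\operatorname{range}(\Sigma^{1/2}W)$.*

*(a) $\operatorname{CCC}(W)\le\Lambda(\mathcal X)$, and the two vanish together.*

*(b) Equality holds if $\Sigma=I$ and $\operatorname{Cov}(S,A)=0$.*

*(c) For jointly Gaussian data with $\rho<1$, $\operatorname{CMI}(W)\le\Lambda(\mathcal X)/(2(1-\rho^2))$, and the two vanish together.*

*Proof.* Let the columns of $V$ be an orthonormal basis of $\mathcal X$. Both statistics are unchanged if we replace $X,X'$ by $V^\top Z,V^\top Z'$. The residual of $X'$ after regression on $X$ is then $D(Z,U)+V^\top\zeta$, where

$$D=V^\top[M(I-P)\ \ B],\qquad \|D\|_F^2=\Lambda(\mathcal X).$$

The whitened $Y$ equals $O(Z,U)$ for a partial isometry $O$. Hence $\operatorname{CCC}(W)=\|DO^\top\|_F^2\le\|D\|_F^2$.

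The matrix $D$ vanishes on $\mathcal X\times\{0\}$. This subspace and the row space of $O$ span the whole domain, because $(X,Y)$ determines $(Z,U)$ linearly. So $DO^\top=0$ forces $D=0$. Under the hypotheses of (b), the two subspaces are orthogonal complements, which gives equality.

For Gaussian data, with $\Gamma_V=V^\top\Gamma V\succeq(1-\rho^2)I$,

$$\operatorname{CMI}(W)=\tfrac12\log\frac{\det(\Gamma_V+DD^\top)}{\det\Gamma_V}\le\tfrac12\operatorname{tr}(\Gamma_V^{-1}DD^\top). \tag{2}$$

This proves (c). ∎

A subspace has zero leak exactly when its orthogonal complement is $M$-invariant and contains the range of $B$. The smallest such complement is the controllable subspace $\mathcal C=\sum_{k\ge0}\operatorname{range}(M^kB)$. Thus the zero-threshold test has a unique maximal solution, which contains all the others. It leaves

$$n:=d-d_0=\dim\mathcal C$$

dimensions endogenous.

The *compression* of $(M,B)$ to a subspace $\mathcal H$ with orthogonal projection $Q$ is the pair $(QM|_{\mathcal H},QB)$.

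**Lemma 2 (Peeling and Perturbation).** *If $\mathcal X_2\subseteq\mathcal X_1^\perp$ has leak $c$ for the compression to $\mathcal X_1^\perp$, then $\Lambda(\mathcal X_1\oplus\mathcal X_2)\le\Lambda(\mathcal X_1)+c$. Replacing $M$ by $\tilde M$ changes $\sqrt{\Lambda(\mathcal X)}$ by at most $\|M-\tilde M\|_F$.*

*Proof.* With $P=P_1+P_2$, the leak of the sum is $\sum_i\left(\|P_iM(I-P)\|_F^2+\|P_iB\|_F^2\right)$. The second summand is $c$. The first is at most $\Lambda(\mathcal X_1)$, since $I-P\preceq I-P_1$. The last claim is the triangle inequality. ∎

## 4 The Size of Accepted Subspaces

### 4.1 A Lower Bound for Every MDP

**Theorem 1 (Unavoidable Excess Dimension).** *Fix $l\ge1$, $\rho\in(0,1]$ and $\epsilon,\eta>0$, and put $\beta=\epsilon/(l\rho^2)$. There is an $n_0$ such that the following holds for all steady-state data with $l$-dimensional actions, canonical correlations at most $\rho$, and $n=d-d_0\ge n_0$.*

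*(a) $d_\epsilon\ge d_0+(\min\{\beta,1\}-\eta)\,n$.*

*(b) There are $\lfloor1/\beta\rfloor+1$ accepted subspaces whose sum has dimension at least $d-\eta n$.*

We prove this in Section 5. The proof produces subspaces with leak below $\epsilon$. Applying it with threshold $2\epsilon(1-\rho^2)$ and using Lemma 1(c) gives the following.

**Corollary 1 (Excess Dimension under CMI).** *For jointly Gaussian data and $\rho<1$, Theorem 1 holds for the test $\operatorname{CMI}(W)<\epsilon$ with $\beta=2\epsilon(1-\rho^2)/(l\rho^2)$.*

### 4.2 An MDP That Attains the Bound

Let $d=lq$ and choose weights $\rho=w_0>w_1>\dots>w_q=0$. The *tapered chain MDP* consists of $l$ independent chains of length $q$. Each is driven by its own action coordinate $a$:

$$s_1'=w_0a+\zeta_1,\qquad s'_{i+1}=w_is_i+\zeta_{i+1}\quad(1\le i<q).$$

The noises $\zeta_i\sim\mathcal N(0,1-w_{i-1}^2)$ are independent. Under independent standard Gaussian actions, $\mathcal N(0,I_d)$ is stationary. On each chain,

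$$MM^\top+BB^\top=\operatorname{diag}(w_0^2,\dots,w_{q-1}^2),\qquad M^\top M=\operatorname{diag}(w_1^2,\dots,w_q^2).$$

The largest canonical correlation is therefore $\rho$. The pair is controllable, so $d_0=0$.

**Theorem 2 (Exact Cost in Every Dimension).** *Let $0\le j\le d$.*

*(a) If $w_i^2=\rho^2(1-i/q)$, the least CCC of a $j$-dimensional subspace is $l\rho^2\cdot j/d$.*

*(b) If $\rho<1$ and $1-w_i^2=(1-\rho^2)^{1-i/q}$, the least CMI of a $j$-dimensional subspace is $\frac l2\log\frac1{1-\rho^2}\cdot j/d$.*

*Proof.* In (a), $MM^\top+BB^\top=M^\top M+(\rho^2/q)I$. By Lemma 1(b), the CCC of a $j$-dimensional subspace equals

$$\Lambda(\mathcal X)=\operatorname{tr}\left(P(MM^\top+BB^\top)\right)-\|PMP\|_F^2=\frac{\rho^2j}{q}+\|(I-P)MP\|_F^2. \tag{3}$$

In (b), $I-M^\top M=\tau\Gamma$ with $\tau=(1-\rho^2)^{-1/q}$. Put $K=V^\top MV$. Then $\Gamma_V+DD^\top=I-KK^\top$, and

$$\det(I-KK^\top)=\det(I-K^\top K)\ge\det\left(V^\top(I-M^\top M)V\right)=\tau^j\det\Gamma_V .$$

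By (2), the CMI is at least $(j/2)\log\tau$.

Both bounds are attained when $M\mathcal X\subseteq\mathcal X$. Final segments of the chains provide such subspaces in every dimension. ∎

In the MDP of part (a), every accepted subspace has dimension less than $\beta d$, and

$$d_\epsilon=\min\{d,\lceil\beta d\rceil-1\}.$$

The constant in Theorem 1(a) is therefore optimal. In addition, any $k<1/\beta$ accepted subspaces miss a constant fraction of the dimensions. So the count in Theorem 1(b) is optimal, except possibly by one when $1/\beta$ is an integer.

Part (b) shows that the fraction in Corollary 1 cannot exceed $2\epsilon/(l\log\frac1{1-\rho^2})$. The ratio of this constant to the one in the corollary tends to one as $\rho\to0$.

## 5 Constructing Accepted Subspaces

We first handle an operator whose spectrum lies in one small disc or in two conjugate discs. We then remove such regions one after another.

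Fix $\delta\in(0,1/10)$ and put $\theta=1+\delta$. Implied constants may depend on $l$ and $\delta$, and $n$ is large in terms of these. The matrix $B$ always has rank at most $l$.

### 5.1 Cutting One Region

**Lemma 3 (Krylov Cut).** *Let $T$ act on a finite-dimensional real or complex inner product space, with $\|T^k\|\le\kappa r^k$ for all $k\ge0$. Suppose that $\mathcal F_0\subseteq\mathcal E_0$, $T\mathcal F_0\subseteq\mathcal E_0$ and $\dim\mathcal E_0/\mathcal F_0\le l$. Then some $\mathcal E\supseteq\mathcal E_0$, with orthogonal projection $Q$, satisfies*

$$\dim\mathcal E/\mathcal E_0=O(1+\log\kappa),\qquad\|(I-Q)TQ\|_F^2\le l\theta^4r^2 .$$

*Proof.* Define a second inner product norm by $|v|_*^2=\sum_{k\ge0}\|T^kv\|^2/(\theta r)^{2k}$. With $\kappa'=\kappa(1-\theta^{-2})^{-1/2}$,

$$\|v\|\le|v|_*\le\kappa'\|v\|,\qquad|Tv|_*\le\theta r|v|_* .$$

For a subspace $\mathcal F$, let $\psi(\mathcal F)=\frac12\log(\det G_*/\det G)$, where $G_*$ and $G$ are the Gram matrices of one basis in the two inner products. This does not depend on the basis. For $v\notin\mathcal F$,

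$$\psi(\mathcal F+\langle v\rangle)-\psi(\mathcal F)=\log\frac{\operatorname{dist}_*(v,\mathcal F)}{\operatorname{dist}(v,\mathcal F)}\in[0,\log\kappa'].$$

Starting from $(\mathcal F_0,\mathcal E_0)$, we maintain $\mathcal F\subseteq\mathcal E$ with $T\mathcal F\subseteq\mathcal E$ and $\dim\mathcal E/\mathcal F\le l$. The potential $\psi(\mathcal E)-\psi(\mathcal F)$ then lies in $[0,l\log\kappa']$.

The map $(I-Q)TQ$ vanishes on $\mathcal F$ and on $\mathcal E^\perp$. If its norm exceeds $\theta^2r$, choose a unit vector $v\in\mathcal E\cap\mathcal F^\perp$ with $\operatorname{dist}(Tv,\mathcal E)>\theta^2r$. Add $v$ to $\mathcal F$ and $Tv$ to $\mathcal E$. This preserves the invariants and changes the potential by

$$\log\frac{\operatorname{dist}_*(Tv,\mathcal E)}{\operatorname{dist}(Tv,\mathcal E)\operatorname{dist}_*(v,\mathcal F)}<-\log\theta,$$

because $T\mathcal F\subseteq\mathcal E$ gives $\operatorname{dist}_*(Tv,\mathcal E)\le\theta r\operatorname{dist}_*(v,\mathcal F)$.

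The process stops within $l\log\kappa'/\log\theta$ steps. At that point $(I-Q)TQ$ has rank at most $l$ and norm at most $\theta^2r$. ∎

**Definition 4 (Cell).** A *real cell* is a closed disc with real center and radius $r\le1/2$. A *paired cell* is the union of a closed disc and its conjugate, where the center $x+iy$ has modulus at most $2$, $y\ge\delta/2$, and the radius is $r\le2n^{-1/4}$. The *weight* $w(\Omega)$ of a cell is its area divided by $\pi$, namely $r^2$ or $2r^2$.

**Lemma 4 (Cost of One Cell).** *Fix a positive integer $C$. Let $M$ be a real operator with $\|M\|\le2$ and spectrum in the interior of a cell $\Omega$. Suppose that $\|(z-M)^{-1}\|\le n^C$ on $\partial\Omega$. For large $n$, some real subspace of codimension $O(\log n)$ has leak at most $\theta^5l\,w(\Omega)$. Here the constants also depend on $C$.*

*Proof.* For a real cell with center $x$, put $T=M-xI$. Cauchy's formula gives $\|T^k\|\le n^Cr^k$. Apply Lemma 3 with $\mathcal F_0=0$ and $\mathcal E_0=\operatorname{range}B$, and take $\mathcal E^\perp$.

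Paired cells are harder, because the invariant subspaces of the two discs need not be orthogonal. Appendix A gives the proof. ∎

### 5.2 Cutting Many Regions

Let $\kappa_V(M)$ be the infimum of $\|V\|\|V^{-1}\|$ over complex diagonalizations $M=VDV^{-1}$. Appendix B derives the next lemma from Banks et al. (2020).

**Lemma 5 (Regularization).** *There is an absolute integer $c$ such that, for large $n$, every real square matrix of size at most $n$ and norm at most $2$ is within Frobenius distance $n^{-2}$ of a real matrix with $\kappa_V\le n^c$.*

A *spectral subspace* is the real invariant subspace belonging to a set of eigenvalues that is closed under conjugation.

**Lemma 6 (Area Bound).** *Let $\tilde M$ be a real $n\times n$ matrix with $\|\tilde M\|\le1+n^{-2}$ and $\kappa_V(\tilde M)\le n^c$. Take $O(\sqrt n)$ cells $\Omega_t$ of radius at least $n^{-1/2}$, which remain cells when their radii are multiplied by $\theta$. Then there are a subspace $\mathcal X$ and a spectral subspace $\mathcal N\subseteq\mathcal X^\perp$ of $\tilde M$, having no eigenvalue in any $\Omega_t$, such that*

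$$\dim\mathcal X^\perp/\mathcal N=O(\sqrt n\log n),\qquad\Lambda(\mathcal X)\le\theta^7l\sum_tw(\Omega_t)+o(1).$$

*The leak is that of the pair $(\tilde M,B)$.*

*Proof.* We maintain a remaining space $\mathcal H$ and a spectral subspace $\mathcal N\subseteq\mathcal H$ of $\tilde M$. Initially both are $\mathbb R^n$. Each cell is processed in three steps.

*Regularize the remainder.* Relative to $\mathcal N$ and its orthogonal complement in $\mathcal H$, the compression of $\tilde M$ is block upper triangular. Its first diagonal block is $\tilde M|_{\mathcal N}$. Apply Lemma 5 to the second diagonal block only, and call the resulting operator on $\mathcal H$ $\hat M$. It is used only for the current cell, so these modifications do not accumulate.

*Choose a boundary.* Let $r$ be the radius of $\Omega_t$. Since $\hat M$ has at most $n$ eigenvalues, some radius in $[r,\theta r]$ gives a cell $\Omega$ whose boundary is at distance at least $\delta r/(2n+2)\ge n^{-2}$ from all of them. On $\partial\Omega$, each diagonal block has resolvent norm at most $n^{c+2}$. For the first block, this follows by restricting the diagonalization of $\tilde M$ to $\mathcal N$. The block inverse formula now gives

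$$\|(z-\hat M)^{-1}\|\le2n^{c+2}+2n^{2c+4}\le n^{2c+5}.$$

*Cut.* Let $\mathcal O$ be the spectral subspace of $\hat M$ for the eigenvalues outside $\Omega$, and put $\mathcal U=\mathcal H\cap\mathcal O^\perp$. The compression of $\hat M$ to $\mathcal U$ carries exactly the eigenvalues inside $\Omega$. Its resolvent is a block of the resolvent of $\hat M$. Lemma 4 gives $\mathcal X_t\subseteq\mathcal U$ with codimension $O(\log n)$ in $\mathcal U$ and leak at most $\theta^7l\,w(\Omega_t)$.

Because $\mathcal O$ is invariant, this is also the leak of $\mathcal X_t$ for $\hat M$ on $\mathcal H$. By Lemma 2, undoing the modification adds $O(n^{-2})$. Now replace $\mathcal H$ by $\mathcal H\cap\mathcal X_t^\perp$ and $\mathcal N$ by $\mathcal N\cap\mathcal O$.

The new $\mathcal N$ is a spectral subspace of $\tilde M$, lies in the new $\mathcal H$, and has no eigenvalue in $\Omega_t$. Its dimension fell by at most $\dim\mathcal U$. Hence $\dim\mathcal H/\mathcal N$ grew by at most $O(\log n)$.

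Take $\mathcal X=\bigoplus_t\mathcal X_t$ and add the leaks using Lemma 2. ∎

### 5.3 Proof of Theorem 1

By Lemma 2, we may restrict the pair to the $n$-dimensional space $\mathcal C$ and afterwards add $\mathcal C^\perp$ to each subspace we construct. Divide the pair by $\rho$. Then $\|M\|\le1$, and by Lemma 1 a subspace is accepted if its leak is below $l\beta$.

Replace $M$ by the matrix $\tilde M$ of Lemma 5. This changes bounded leaks by $o(1)$. All eigenvalues of $\tilde M$ lie in the disc $|z|\le1+\delta$.

*A cover by cells.* Cover the part of this disc with $|\operatorname{Im}z|\le\delta$ by discs of radius $2\delta$ centered at multiples of $2\delta$. At most $2/\delta$ are needed, so their total weight is at most $8\delta$.

The closed unit square has a finite cover by discs of total area at most $1+\delta$. Indeed, Vitali's theorem covers almost all of it by disjoint open discs inside it, the remaining null set has a cover by open discs of total area at most $\delta$, and compactness leaves finitely many. Fix such a cover, keeping only discs that meet the square.

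Take a square grid of side $n^{-1/4}$. Put a scaled copy of the cover on each grid square that meets $\{|z|\le1+\delta,\ \operatorname{Im}z\ge\delta\}$, and pair each disc with its conjugate. For large $n$, the resulting cells satisfy the hypotheses of Lemma 6 and cover the spectrum. Each has weight at most $4\delta^2$. Their total weight is at most

$$\omega=(1+\delta)(1+2\delta)^2+8\delta,$$

which tends to $1$ as $\delta\to0$.

*Part (a).* Put $\alpha=\min\{\beta,1\}-\eta/2$; we may assume it is positive. Assign each eigenvalue, with multiplicity, to one cell that contains it. Sort the cells by decreasing ratio of assigned eigenvalues to weight. Select the shortest initial segment that holds at least $\alpha n$ eigenvalues.

Before its last cell, this segment holds fewer than $\alpha n$ eigenvalues, at a ratio of at least $n/\omega$. The selected weight is therefore at most $\alpha\omega+4\delta^2$. In Lemma 6 we have $\dim\mathcal N\le(1-\alpha)n$, so

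$$\dim\mathcal X\ge\alpha n-o(n),\qquad\Lambda(\mathcal X)\le\theta^7l(\alpha\omega+4\delta^2)+o(1).$$

Choose $\delta$ small and then $n$ large. Since $\alpha<\beta$, the leak is below $l\beta$, which proves (a).

*Part (b).* Let $k=\lfloor1/\beta\rfloor+1$. Split all the cells into $k$ groups by always adding the next cell to the lightest group. Each group has weight at most $\omega/k+4\delta^2$. Apply Lemma 6 separately to each group, obtaining $\mathcal X_i$ and $\mathcal N_i$. Since $1/k<\beta$, every $\mathcal X_i$ has leak below $l\beta$ for small $\delta$ and large $n$.

Every eigenvalue lies in some cell, so $\bigcap_i\mathcal N_i=0$. The natural map

$$\bigcap_i\mathcal X_i^\perp\longrightarrow\bigoplus_i\mathcal X_i^\perp/\mathcal N_i$$

is therefore injective. Thus $\sum_i\mathcal X_i$ has codimension $o(n)$. ∎

## 6 Discussion

### 6.1 What a Discovered Subspace Shows

For large $d$, a subspace occupying any fixed fraction below $\min\{\epsilon/l,1\}$ of the dimensions gives no evidence of exogenous structure through its size. Every steady-state MDP has an accepted subspace at least that large. Likewise, at fixed $l$, no assumption on the dynamics can make the CCC test recover $d_0$ up to $o(n)$ as $n$ grows, unless $\epsilon\to0$.

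Trimponias and Dietterich usually discover $d-1$ dimensions in their scalar-action linear experiments, and they attribute this to the action being one-dimensional. Theorem 2 shows that a scalar action alone does not force this outcome. The tapered chain of part (a) with $l=1$ has no exogenous direction, and fewer than $\epsilon d/\rho^2$ dimensions pass the test.

### 6.2 Distance to Uncontrollability

The leak of $\mathcal X$ is the least squared Frobenius norm of a perturbation of $[M\ B]$ that makes $\mathcal X^\perp$ invariant and puts the range of $B$ inside it. Our results therefore also solve an extremal problem in control theory. Fix $l$ and $\alpha\in(0,1)$, and consider real $n$-state, $l$-input systems with $\|[M\ B]\|\le1$. Their largest Frobenius distance to a real system with at least $\alpha n$ uncontrollable modes tends to $\sqrt{l\alpha}$ as $n\to\infty$ through multiples of $l$.

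## 7 Limitations

Theorem 1 is asymptotic with $l$ fixed. The $n_0$ from the proof is very large, so the theorem makes no numerical prediction for experiments with tens of dimensions. Theorem 2 is exact whenever $l$ divides $d$.

We analyze the optimum of the discovery problem with exact moments and without Tikhonov regularization. A local optimizer, or the SRAS and Simplified-GRDS heuristics of Trimponias and Dietterich, may return a smaller subspace.

The results concern the recovered subspace. They give no lower bound on the return lost by removing its reward, and a nearly exogenous subspace may still be useful for learning.

## 8 Concluding Remarks

For steady-state data and fixed $l$, a positive CCC threshold asymptotically admits at least a fraction $\min\{\epsilon/(l\rho^2),1\}$ of the dimensions that the zero-threshold test leaves endogenous. Tapered chains admit no more. For Gaussian CMI, our two constants differ at fixed $\rho$. We leave open whether the chain in Theorem 2(b) is extremal.

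## Appendix A. Proof of Lemma 4 for Paired Cells

We regard the real space as a complex one and apply Lemma 3 there. This requires a change of inner product. The following lemma will let us return to the original inner product without losing a constant factor.

**Lemma 7 (Balanced Inner Product).** *Let $J^2=-I$ on a Euclidean space. Put $R=(J^\top J)^{1/2}$ and $h(u,v)=\langle u,Rv\rangle$. Then $h$ is $J$-invariant and $\|R\|=\|R^{-1}\|=\|J\|$. For every $L$ commuting with $J$, there is an $N$ anticommuting with $J$ such that*

$$\|L+N\|_F\le\|L\|_{F,h},$$

*where the right side is the Frobenius norm computed in $h$.*

*Proof.* Write the polar decomposition $J=OR$. Comparing the polar decompositions of $J^{-1}$ and $-J$ gives $O^\top RO=R^{-1}$. Hence $J^\top RJ=R$, and the norm identities follow.

If $K$ commutes with $J$, then $RKR^{-1}=O^\top KO$. By Cauchy–Schwarz,

$$\|K\|_{F,h}^2=\operatorname{tr}(K^\top RKR^{-1})\le\|K\|_F^2 .$$

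Thus $|\operatorname{tr}(KL)|\le\|K\|_F\|L\|_{F,h}$ for all such $K$. Representing this linear functional gives a $\Delta$ with $\|\Delta\|_F\le\|L\|_{F,h}$ and $\operatorname{tr}(K\Delta)=\operatorname{tr}(KL)$ for all such $K$.

Set $N=\Delta-L$. For any operator $G$, the operator $K=G+JGJ^{-1}$ commutes with $J$. So $\operatorname{tr}\left(G(N+J^{-1}NJ)\right)=0$ for all $G$, which means that $N$ anticommutes with $J$. ∎

Now let $\Omega$ have centers $\lambda=x+iy$ and $\bar\lambda$ and radius $r$. Put $m=4C+4$, so that $n^Cr^m=O(1/n)$.

**Step 1: a bounded complex structure.** Let $p(z)=(z-x)^2+y^2$. On $\Omega$ we have $|p|\le5r$, so Cauchy's formula gives $\|p(M)^m\|=O(1/n)$. Also $\|p(M)\|=O(1)$ and $y\ge\delta/2$. Therefore

$$J=\frac{M-xI}{y}\sum_{k\ge0}\binom{2k}{k}\left(\frac{p(M)}{4y^2}\right)^k$$

converges to a real operator of norm $O(1)$.

This is $f(M)$ for $f(z)=\frac{z-x}{y}(1-p(z)/y^2)^{-1/2}$. Since $f^2=-1$ near $\Omega$, the function equals $i$ on the upper disc and $-i$ on the lower disc. Hence $J^2=-I$ and $JM=MJ$.

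Put $T=M-xI-yJ$. It corresponds to the function equal to $z-\lambda$ on the upper disc and $z-\bar\lambda$ on the lower disc. Consequently

$$\|T\|=O(1),\qquad\|T^k\|\le n^Cr^k,\qquad\|T^m\|=O(1/n). \tag{4}$$

Let multiplication by $i$ act as $J$. Then $T$ is complex-linear.

**Step 2: a complex cut.** Let $\mathcal F_0$ be the complex span of the ranges of $T^kB$ for $0\le k<2m$. Define $\mathcal E_0$ in the same way with $0\le k\le2m$. Then $T\mathcal F_0\subseteq\mathcal E_0$ and $\dim_{\mathbb C}\mathcal E_0/\mathcal F_0\le l$. If $\mathcal F_0$ is the whole space, the zero subspace proves the lemma, so assume otherwise.

The inner product $h_0(u,v)=\langle u,v\rangle+\langle Ju,Jv\rangle$ is $J$-invariant. Let $\mathcal V$ be the $h_0$-orthogonal complement of $\mathcal F_0$; it is also $J$-invariant. Equip $\mathcal V$ with the inner product

$$g(u,v)=\langle\Pi u,\Pi v\rangle,$$

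where $\Pi$ is the Euclidean projection onto $\mathcal F_0^\perp$.

Because $\|J\|=O(1)$, the form $h_0$ is within constant factors of the Euclidean one. So is $g$ on $\mathcal V$: the values $g(v,v)$ and $h_0(v,v)$ are the squared distances from $v$ to $\mathcal F_0$ in those two inner products.

On $\mathcal V$, let $h$ be the inner product that Lemma 7 builds from $g$. Extend it by $h_0$ on $\mathcal F_0$, keeping the two subspaces orthogonal. Then $h$ is $J$-invariant and within constant factors of the Euclidean inner product. In particular, it is the real part of a Hermitian inner product.

Apply Lemma 3 over $\mathbb C$ in this inner product, with $\kappa=O(n^C)$. We obtain a complex subspace $\mathcal E_1\supseteq\mathcal E_0$ of dimension $O(\log n)$. Let $Q$ be its $h$-orthogonal projection and put $L=(I-Q)TQ$. A squared Frobenius norm doubles when a complex map is viewed as a real one, so

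$$(M-L)\mathcal E_1\subseteq\mathcal E_1,\qquad\|L\|_{F,h}^2\le2l\theta^4r^2 .$$

The map $L$ commutes with $J$, vanishes on $\mathcal F_0$, and has range in $\mathcal V$. Apply Lemma 7 to it on $(\mathcal V,g)$, and extend the resulting $N$ by zero on $\mathcal F_0$. Then $N$ anticommutes with $J$, and $\|L\|_F,\|N\|_F=O(r)$. The map $\Pi$ is an isometry from $(\mathcal V,g)$ onto $\mathcal F_0^\perp$, and $L+N$ vanishes on $\mathcal F_0$. Therefore

$$\|\Pi(L+N)\|_F\le\sqrt{2l}\,\theta^2r. \tag{5}$$

**Step 3: tilting the subspace.** Write $\operatorname{ad}(G)=TG-GT$. If $G$ anticommutes with $J$, so do $\operatorname{ad}(G)$ and $JG$, and

$$MG-GM=2yJG+\operatorname{ad}(G).$$

Define

$$\Xi=\sum_{k=0}^{2m-1}(-1)^k(2yJ)^{-k-1}\operatorname{ad}^k(N).$$

Then $\|\Xi\|_F=O(r)$, and the commutator telescopes:

$$M\Xi-\Xi M=N-(2yJ)^{-2m}\operatorname{ad}^{2m}(N).$$

Each term of $\operatorname{ad}^{2m}(N)$ contains a power of $T$ with exponent at least $m$. By (4),

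$$\|M\Xi-\Xi M-N\|_F=O(r/n). \tag{6}$$

Moreover $\Xi B=0$, because $NT^kB=0$ for $k<2m$. The real subspace $\mathcal E=(I+\Xi)\mathcal E_1$ therefore contains the range of $B$, and it has dimension $O(\log n)$.

**Step 4: the leak.** Let $P$ be the Euclidean projection onto $\mathcal E^\perp$. Then $PB=0$. For $v\in\mathcal E_1$,

$$M(I+\Xi)v=(I+\Xi)(M-L)v+(L+N)v+\Xi Lv+(M\Xi-\Xi M-N)v .$$

The first term lies in $\mathcal E$. The operators in the last two terms have Frobenius norm $o(r)$, by (6) and $r\le2n^{-1/4}$.

For $u\in\mathcal F_0\subseteq\mathcal E_1$ we have $Pu=-P\Xi u$, so $\|P(I-\Pi)\|=O(r)$. With (5), this gives

$$\|P(L+N)\|_F\le\sqrt{2l}\,\theta^2r+O(r^2).$$

Finally, $\|(I+\Xi)^{-1}\|=1+O(r)$. Hence, for large $n$,

$$\Lambda(\mathcal E^\perp)=\|PM|_{\mathcal E}\|_F^2\le(1+o(1))\,2l\theta^4r^2\le\theta^5l\,w(\Omega).\qquad∎$$

## Appendix B. Proof of Lemma 5

We use Theorem 1.7G of Banks et al. (2020). Let $K$ be a real $k\times k$ matrix with $k\ge7$, let $0<\gamma<\min\{1,\|K\|\}$, and let $G$ have independent $\mathcal N(0,1/k)$ entries. For $a,b\in(0,1)$, that theorem gives

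$$\kappa_V(K+\gamma G)\le1000\,a^{-1}\sqrt{\log(1/b)}\;k^3(\|K\|/\gamma)^{3/2}$$

with probability at least $1-2a-30(k\|K\|/\gamma)^{8/5}b^{3/5}-2e^{-2k}$.

Let $M$ have size $k$ with $7\le k\le n$. Take $K=M+3I$, so that $1\le\|K\|\le5$; the shift does not affect eigenvectors. Choose $\gamma=n^{-3}$, $a=1/10$ and $b=n^{-20}$. For large $n$, we get $\kappa_V(M+\gamma G)\le n^8$ with probability above $1/2$. By Markov's inequality, $\|\gamma G\|_F\le2\gamma\sqrt n\le n^{-2}$ with probability at least $3/4$. Some $G$ satisfies both bounds.

For $k\le6$, put $D=\operatorname{diag}(1,\dots,k)$. The discriminant of the characteristic polynomial of $M+sD$ is a polynomial in $s$ of degree $k(k-1)\le30$, with leading coefficient at least $1$. At some $s\in[0,n^{-3}]$, its modulus is therefore at least a constant times $n^{-90}$. The eigenvalues of $M+sD$ are bounded, so they are separated by $n^{-O(1)}$. Lagrange interpolation bounds each spectral projection by $n^{O(1)}$.

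Choose unit eigenvectors as the columns of $V$. The norms of the rows of $V^{-1}$ are then the norms of these projections. Hence $\kappa_V(M+sD)\le n^{O(1)}$ with an absolute exponent, while $\|sD\|_F\le n^{-2}$ for large $n$. ∎
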